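# On Distributions with Small Nonnegative Rank Across Every Cut and No Small Probabilistic Circuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Myhill–Nerode theorem proposed by Guttman, Vishwanathan and Williamson says that a distribution has a small probabilistic automaton exactly when its prefix–suffix matrix has small nonnegative rank. We show that this condition is exponentially far from sufficient. This remains so if it is imposed on every partition of the positions into at most $k$ parts, for any fixed $k$, and if automata are replaced by arbitrary probabilistic circuits with nonnegative weights. We first construct distributions on $\{0,1\}^n$ with nonnegative rank $O(n^2)$ across all such partitions, for which every circuit with the correct support has size $2^{\Omega(n)}$. We then turn to approximation. For fixed $\gamma>0$, these distributions can be chosen so that a certain inverse-polynomial $L_1$-error requires size $\exp(n^{1-\gamma})$. For fixed $\varepsilon>0$, a second family is within $\varepsilon$ of polynomial nonnegative rank across each such partition, yet at distance at least $2-\varepsilon$ from every circuit of size $\exp(n^{1-\gamma})$.

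## 1 Introduction

Probabilistic finite automata (PFA), probabilistic context-free grammars and sum-product networks all build distributions by mixing and by multiplying independent pieces. On strings of a given length, each is a special case of a *probabilistic circuit*. A basic problem is to tell from a distribution how large such a model must be.

For deterministic automata the corresponding problem is solved by the Myhill–Nerode theorem. For automata with signed weights it is solved by the rank of the prefix–suffix matrix (Carlyle and Paz, 1971). Guttman, Vishwanathan and Williamson, henceforth GVW, proposed an answer for PFA that amounts to the nonnegative rank of this matrix. They used it to bound the $L_1$-distance between distribution classes, and suggested that exploiting the recursive structure of the model might give stronger bounds.

The same issue arises well beyond automata. The standard lower bound method for circuits also cuts the variables in two and counts the nonnegative products needed across the cut. We ask whether a distribution that passes *every* test of this kind must have a small model of *any* of these types. The answer is negative, with nearly the largest possible gap. Below, $k\ge2$ and $\gamma,\varepsilon\in(0,1)$ are arbitrary constants, $n$ is the string length, and partitions have at most $k$ parts, which need not be intervals.

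In Section 3 we construct distributions that have nonnegative rank $O(n^2)$ across every partition, but whose support alone requires circuits of size $2^{\Omega(n)}$ (Theorem 1). Size $O(2^n)$ suffices for every distribution.

In Section 4 we consider approximation. With suitable parameters, the same distributions are at inverse-polynomial distance from all circuits of size $\exp(n^{1-\gamma})$ (Theorem 2). If the rank condition is allowed an error $\varepsilon$, a different construction has polynomial rank across every partition and is at distance at least $2-\varepsilon$ from all such circuits (Theorem 3). In other words, however the positions are dealt to $k$ players, they can sample this distribution accurately from $O(\log n)$ shared random bits and private randomness. Yet every circuit of that size misses it almost entirely.

## 2 Preliminaries and Notation

We identify a string $x\in\{0,1\}^n$ with a subset of $[n]$. We write $\mu_p$ for the distribution whose letters are independent and equal to 1 with probability $p$.

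**Definition 1.** A *probabilistic circuit* is a directed acyclic graph of gates. Each gate has a *scope* $S\subseteq[n]$ and computes a function of $x\cap S$. There are three kinds:

- a leaf computes a nonnegative function on a scope of size at most one;
- a sum gate computes a nonnegative linear combination of gates that all have its scope;
- a product gate multiplies two gates with disjoint scopes, and its scope is their union.

The output gate has scope $[n]$. The circuit *induces* the distribution proportional to its output, and its *size* is the number of gates.

On strings of length $n$, the forward algorithm turns an $s$-state PFA into a circuit of size $O(sn)$. The inside algorithm turns a probabilistic grammar in Chomsky normal form with $s$ rules into one of size $O(sn^3)$. Monotone arithmetic circuits for the polynomial $\sum_xD(x)\prod_i z_{i,x_i}$ also have this form, since monomials cannot cancel.

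Fixing a variable or summing it out changes only the functions at the leaves. Hence conditioning and marginalizing do not increase size.

**Definition 2.** Let $\mathcal P$ be a partition of $[n]$. A *$\mathcal P$-product* is a function $\prod_{P\in\mathcal P}f_P(x\cap P)$ with all $f_P\ge0$. Its support is called a *$\mathcal P$-box*. The *nonnegative rank* $\operatorname{rk}_{\mathcal P}(f)$ is the least number of $\mathcal P$-products that sum to $f$.

This rank is subadditive and submultiplicative. It equals 1 for $\mu_p$, and is at most $2^j$ for a nonnegative function of $j$ positions.

### 2.1 Suffix Distributions and Rank

The suffix distributions of $D$ are the laws of the rest of the string given a prefix. They lie in the convex hull of $s$ distributions exactly when the matrix $(D(uv))_{u,v}$ has nonnegative rank at most $s$. Theorem 2 of GVW asserts that this is equivalent to having an $s$-state PFA.

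Necessity is correct, and it is all that their lower bounds use. Their proof of sufficiency assumes that the suffix distributions of the $s$ generating distributions lie in the hull again. With that additional hypothesis one obtains a classical criterion (Heller, 1965; Denis and Esposito, 2008).

It has been recognized that factorizations at different cuts need not fit together. Temme and Verstraete (2010) point this out for stochastic matrix product states. Fournier et al. (2019), answering a question of Nisan (1991), show that the nonnegative ranks of the prefix cuts do not characterize the size of monotone branching programs.

In the Boolean setting, exponential gaps are known between rectangle covers and nondeterministic automata (Hromkovič et al., 2009), and between two-party and three-party communication (Draisma et al., 2011). These results concern a fixed order or a fixed division of the input. We know of no earlier superpolynomial bound for general probabilistic circuits that applies to a distribution of polynomial nonnegative rank across every cut.

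### 2.2 Cutting a Circuit into Small Parts

The usual lower bounds write a circuit of size $s$ as a sum of $s$ products over balanced two-part partitions (Valiant, 1980; Raz and Yehudayoff, 2011; Martens and Medabalimi, 2014; Bova et al., 2016). Our examples admit short sums of this kind, so we must use the fact that the factors are themselves small circuits.

Call a partition *$\eta$-fine* if it has at most $3/\eta$ parts, each of size at most $\eta n$. The following iteration of the usual decomposition is proved in Appendix A.

**Lemma 1.** *Let $0<\eta<1$ and $n\ge1/\eta$. The output of a circuit of size $s$ is a sum of at most $s^{3/\eta}$ terms, each a $\mathcal P$-product for some $\eta$-fine $\mathcal P$. The partition may depend on the term.*

### 2.3 Hypergraphs

An edge of a hypergraph is *rainbow* for a partition if its vertices lie in distinct parts. Appendix B proves the next lemma by a routine random construction.

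**Lemma 2.** *For every $r\ge2$ and $0<\eta<1$ there is a $\Delta$ such that, for all large $n$, there is an $r$-uniform hypergraph $H$ on $[n]$ with $m\ge n$ edges and the following properties.*

1. *Every vertex lies in at most $\Delta$ edges, and two edges share at most one vertex.*
2. *Every $S\subseteq[n]$ contains at least $((|S|/n)^r-\eta)m$ edges.*
3. *For every $\eta$-fine partition, at most $r^2\eta m$ edges are not rainbow.*

In particular $m=\Theta(n)$. An edge $e$ is *full* in $x$ if $e\subseteq x$, and $N(x)$ denotes the number of full edges.

### 2.4 Distances Between Distributions

We use the $L_1$-distance, whose maximum is 2. The affinity $\operatorname{aff}(D,Q)=\sum_x\sqrt{D(x)Q(x)}$ satisfies the standard inequalities

$$2-2\operatorname{aff}(D,Q)\le\|D-Q\|_1\le2\sqrt{1-\operatorname{aff}(D,Q)^2}.\tag{1}$$

**Lemma 3.** *Suppose $B$ is at distance at least $\delta$ from every distribution induced by a circuit of size at most $s$. Then $\operatorname{aff}(B^{\otimes\ell},Q)\le e^{-\ell\delta^2/8}$ for every $Q$ on $\ell$ blocks induced by a circuit of size at most $s$.*

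*Proof.* Under $Q$, the law of a block given the earlier blocks is induced by a circuit of size at most $s$. By (1), its affinity with $B$ is at most $e^{-\delta^2/8}$. Sum over the blocks from last to first. ∎

## 3 Failure of the Myhill–Nerode Property for Circuits

Fix integers $k,t\ge2$ and put $r=k(t-1)+1$. Take $H$ from Lemma 2 with $\eta=1/(4r^2)$. Call an edge *heavy* in $x$ if it contains at least $t$ elements of $x$. Let $U(x)$ count the edges that are heavy but not full. For $0<p<1$ define

$$F(x)=(1-N(x))^2+2m\,U(x),\qquad D(x)=\frac{F(x)\mu_p(x)}{\mathbb E_{\mu_p}F}.\tag{2}$$

The first term of $F$ is a multiparty form of the unique disjointness function (Alon et al., 1999; Fiorini et al., 2015). Its version on graphs has been used to separate signed from monotone circuits (Loconte et al., 2024; see also Cavalar et al., 2025). The second term removes the difficulty from every partition into $k$ parts while preserving it for finer partitions. It is a weighted relative of the device, used in the Boolean separations of Section 2.1, of accepting all inputs that break a promise.

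**Theorem 1.** *There are $c,C>0$, depending only on $k$ and $t$, such that the following hold for all large $n$ and all $0<p<1$.*

1. *$\operatorname{rk}_{\mathcal P}(D)\le Cn^2$ for every partition $\mathcal P$ into at most $k$ parts.*
2. *Every circuit inducing a distribution with the same support as $D$ has size at least $2^{cn}$.*

The proof uses a counting lemma that extends the argument of Kaibel and Weltge (2015) from two parts to many.

**Lemma 4.** *Let $e_1,\dots,e_j$ be disjoint $r$-sets, each rainbow for a given partition of their union, and let $R$ be a box for that partition. Call $x$ sparse if it meets each $e_i$ in at most one element. Suppose that no member of $R$ contains one of the $e_i$ and meets each of the others in at most one element. Then $R$ contains at most $r^j$ of the $(r+1)^j$ sparse sets.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Among the subsets of $e_1\cup\dots\cup e_{j-1}$, define

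$$R_0=\{x:x\in R\},\qquad R_u=\{x:x\cup\{u\}\in R\}\quad(u\in e_j).$$

The boxes $R_0$ and $R_u$ differ only in the factor belonging to the part of $u$. Hence $R_0\cup R_u$ is a box, and it satisfies the hypothesis for $j-1$.

If $x$ lies in every $R_u$, then $x\cup e_j\in R$, because $e_j$ is rainbow. For sparse $x$ this is forbidden. Therefore every sparse $x$ satisfies

$$\mathbf 1[x\in R_0]+\sum_{u\in e_j}\mathbf 1[x\in R_u]\le\sum_{u\in e_j}\mathbf 1[x\in R_0\cup R_u].$$

Summed over sparse $x$, the left side counts the sparse members of $R$, and the right side is at most $r\cdot r^{j-1}$. ∎

*Proof* (**Theorem 1**). *Part 1.* By the pigeonhole principle, each edge $e$ has a $t$-element subset $e'$ inside one part of $\mathcal P$. Let $M(x)$ count the edges with $e'\subseteq x$. Then $M=M_1+\dots+M_k$, where $M_i$ takes nonnegative integer values and depends only on the $i$-th part.

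Put $V=M-N$. This counts the edges with $e'\subseteq x$ that are not full, all of which are also counted by $U$. Thus $V$ and $U-V$ are sums of $m$ nonnegative functions of $r$ positions each, and both have rank at most $2^rm$. Substituting $N=M-V$ in (2) gives

$$F=(1-M)^2+2(m+1-M)V+V^2+2m(U-V).$$

The function $m+1-M=1+\sum_e\mathbf 1[e'\not\subseteq x]$ has rank at most $m+1$. So the last three terms have rank $O(n^2)$. For the first term,

$$(1-M)^2=\mathbf 1[M=0]+\sum_{i=1}^k\mathbf 1[M_1=\dots=M_{i-1}=0,\ M_i\ge1]\,\bigl((M_i-1)_++M_{i+1}+\dots+M_k\bigr)^2,$$

which has rank at most $1+k^3$. Multiplying by $\mu_p$ does not increase the rank.

*Part 2.* Let $\mathcal I$ be the family of sets that meet every edge in at most one vertex. Then $F=1$ on $\mathcal I$. Let $R$ be a box, for an $\eta$-fine partition, on which $F>0$. We claim that

$$|R\cap\mathcal I|\le2^{-\Omega(n)}|\mathcal I|.\tag{3}$$

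For an edge $e$, let $e^+$ be the union of the edges meeting $e$, so that $|e^+|\le r^2\Delta$. At least $3m/4$ edges are rainbow. Since degrees are bounded, we can greedily choose $\ell=\Omega(n)$ rainbow edges $e_1,\dots,e_\ell$ such that no edge meets two of the sets $e_i^+$.

Draw $x$ uniformly from $\mathcal I$. Call $e_i$ *open* if $x\cap e_i^+\subseteq e_i$, and let $J$ be the number of open edges. Given $x$ outside $\bigcup_i e_i^+$, the traces $x\cap e_i^+$ are independent, and each is uniform on a family that contains the empty set. So the edges are conditionally independently open, each with probability at least $2^{-r^2\Delta}$.

Now condition instead on the set of open edges and on $x$ outside them. The rest of $x$ is uniform over the $(r+1)^J$ sparse sets. If we make one open edge full and keep the others sparse, then $N=1$. Also $U=0$, because two edges share at most one vertex. Such a string has $F=0$ and is not in $R$. Lemma 4 therefore applies to the corresponding section of $R$, and

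$$\Pr[x\in R]\le\mathbb E\Bigl(\frac r{r+1}\Bigr)^J\le\Bigl(1-\frac{2^{-r^2\Delta}}{r+1}\Bigr)^\ell.$$

This proves (3).

Suppose a circuit of size $s$ has the same support as $D$. The supports of the terms in Lemma 1 are boxes on which $F>0$, and they cover $\mathcal I$. By (3), $s^{3/\eta}\ge2^{\Omega(n)}$. ∎

## 4 Bounds on the Distance to Small Circuits

An approximating circuit need not respect the support, so a different argument is required. Informally, we show that a small circuit whose output resembles $\mu_p$ can add full edges but cannot suppress those that occur by chance.

We couple the circuit's output to a true sample of $\mu_p$, using the sequential coupling of Marton (1986), and then reveal all disagreements. This reveals little information and preserves independence between the parts. The scale $pn$ at which the argument works also governs multiparty disjointness under product distributions (Dershowitz et al., 2021).

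In the next lemma $r,\eta$ and $\gamma\in(0,1)$ are fixed, $H$ is given by Lemma 2, and $o(1)$ refers to $n\to\infty$.

**Lemma 5.** *Let $n^{-\gamma/2}\le p\le1/2$ and $\lambda=mp^r$. Let $B$ be a distribution with $B\le n^3\mu_p$ pointwise. Let $Q$ be induced by a circuit of size at most $\exp(n^{1-\gamma})$, with $\|Q-B\|_1\le\delta\le1/2$. Then there are random strings $X,Y$ and a discrete random variable $Z$ with the following properties, where $W=X\triangle Y$.*

1. *$Y$ has law $\mu_p$, and $Q(x)\ge(1-\delta-o(1))\Pr[X=x]$ for all $x$.*
2. *$Z$ determines $W$, and determines $X\cap e$ and $Y\cap e$ for every edge $e$ that meets $W$.*
3. *If $N^\circ$ counts the edges that are full in $Y$ and disjoint from $W$, then*
$$\mathbb E\Bigl(1-\frac{\mathbb E[N^\circ\mid Z]}{\lambda}\Bigr)_+\le r^2\eta+o(1).$$

*Proof.* We proceed in four steps.

*Bounding the densities.* Put $q=3/\eta$. By Lemma 1, $Q=\sum_{i=1}^Kw_i\nu_i$, where $\ln K\le qn^{1-\gamma}$ and each $\nu_i$ is a probability distribution that is a product over an $\eta$-fine partition $\mathcal P_i$.

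Put $\Lambda=Kn^4$. Let $E_i$ be the set of $x$ such that, for some $P\in\mathcal P_i$, the trace $x\cap P$ is more than $\Lambda$ times as likely under $\nu_i$ as under $\mu_p$. Then $\mu_p(E_i)\le q/\Lambda$. Hence $B(\bigcup_iE_i)\le q/n$, and

$$\sum_iw_i\nu_i(E_i)\le Q\Bigl(\bigcup_iE_i\Bigr)\le\frac\delta2+o(1).$$

Discard the terms with $\nu_i(E_i)>1/2$. Restrict each other term to the complement of $E_i$, which is a $\mathcal P_i$-box. This removes mass at most $2\sum_iw_i\nu_i(E_i)\le\delta+o(1)$.

After normalization, what remains is a mixture of $\mathcal P_i$-products $\nu_i'\le2\Lambda^q\mu_p$. Each satisfies

$$\mathrm{KL}(\nu_i'\|\mu_p)\le\kappa:=\ln(2\Lambda^q)=O(n^{1-\gamma})=O(n^{-\gamma/2}pn).$$

*Coupling.* Draw the index $T$ of a term of this mixture. Independently draw $\xi_1,\dots,\xi_n$ uniformly from $[0,1]$. For $u=1,\dots,n$, let $a_u$ be the $\nu_T'$-probability that letter $u$ is 1, given that the earlier letters are $X_1,\dots,X_{u-1}$. Set

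$$X_u=\mathbf 1[\xi_u<a_u],\qquad Y_u=\mathbf 1[\xi_u<p].$$

Property 1 holds, and $Y$ is independent of $T$. The number $a_u$ depends only on $T$ and on earlier letters in the same part. So, given $T$, the restrictions of $(X,Y)$ to the parts of $\mathcal P_T$ are independent.

We use two elementary inequalities:

$$(\sqrt a-\sqrt p)^2\le\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(p)),\qquad|a-p|\le(\sqrt a-\sqrt p)^2+2\sqrt p\,|\sqrt a-\sqrt p|.\tag{4}$$

The first and the chain rule give $\sum_u\mathbb E(\sqrt{a_u}-\sqrt p)^2\le\kappa$. The second and Cauchy–Schwarz then give

$$\mathbb E|W|=\sum_u\mathbb E|a_u-p|\le\kappa+2\sqrt{\kappa pn}=O(n^{-\gamma/4}pn).\tag{5}$$

*Revealing the disagreements.* Let $Z$ consist of $T$, $W$, and the restriction of $Y$ to the edges that meet $W$. Property 2 holds. A value of $Z$ specifies $T$ and imposes a separate condition on each part of $\mathcal P_T$. Hence the parts remain independent given $Z$.

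For given $T$ and $|W|=j$, there are at most $n^j2^{r\Delta j}$ values of $Z$. Since $Y$ is independent of $T$, the mutual information $I(Y;Z)$ is at most the entropy of $Z$ given $T$. By (5),

$$I(Y;Z)\le\ln(n+1)+(\ln n+r\Delta)\,\mathbb E|W|=o(pn).$$

*Counting edges.* Put $b_u=\Pr[Y_u=1\mid Z]$. The letters of $Y$ are independent, so (4) gives

$$\sum_u\mathbb E(\sqrt{b_u}-\sqrt p)^2\le\sum_uI(Y_u;Z)\le I(Y;Z)=o(pn).$$

Let $z_u=(1-b_u/p)_+$. Then $z_u\le2|\sqrt{b_u}-\sqrt p|/\sqrt p$, and Cauchy–Schwarz yields $\sum_u\mathbb Ez_u=o(n)$.

If $e$ is rainbow for $\mathcal P_T$, independence of the parts gives

$$\Pr[e\subseteq Y\mid Z]=\prod_{u\in e}b_u\ge p^r\Bigl(1-\sum_{u\in e}z_u\Bigr).$$

Sum this over the rainbow edges disjoint from $W$. By Lemma 2,

$$1-\frac{\mathbb E[N^\circ\mid Z]}\lambda\le r^2\eta+\frac\Delta m\Bigl(|W|+\sum_uz_u\Bigr).$$

The right side is nonnegative and has expectation $r^2\eta+o(1)$, which proves property 3. ∎

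### 4.1 Lower Bound under the Exact Rank Condition

**Theorem 2.** *Fix $k\ge2$ and $\gamma\in(0,1)$. Let $D$ be the distribution (2) with $t=\lceil6/\gamma\rceil$, $r=k(t-1)+1$ and $p=n^{-\gamma/2}$. For all large $n$, every $Q$ induced by a circuit of size at most $\exp(n^{1-\gamma})$ satisfies $\|D-Q\|_1\ge n^{-r}$.*

*Proof.* Since $p^t\le n^{-3}$, the expected number of heavy edges under $\mu_p$ is at most $2^rmp^t=O(n^{-2})$. The quantity $|F-1|$ is at most $3m$ times the number of heavy edges. Hence $\|D-\mu_p\|_1=o(1)$.

Suppose that $\|D-Q\|_1<n^{-r}$, and apply Lemma 5 with $B=\mu_p$ and $\delta=o(1)$. Let $A$ be the event that no edge meeting $W$ is heavy in $X$. It is determined by $Z$. Under $Q$, heavy edges occur with probability $o(1)$, so property 1 gives $\Pr[A]=1-o(1)$. Since $r^2\eta=1/4$, property 3 gives

$$\mathbb E[N^\circ\mathbf 1_A]\ge(3/4-o(1))\lambda.$$

Given that a particular edge is full in $Y$, any other edge needs at least $t-1$ further vertices to be heavy. Therefore

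$$\mathbb E\bigl[N(Y)\,\mathbf 1[Y\text{ has at least two heavy edges}]\bigr]\le\lambda\,2^rmp^{t-1}=o(\lambda).$$

It follows that, with probability at least $(3/4-o(1))\lambda$, the event $A$ holds and $Y$ has exactly one heavy edge, which is full and disjoint from $W$. In that case $X$ also has exactly one heavy edge, and that edge is full. So $F(X)=0$.

By property 1, $Q$ gives mass at least $\lambda/2$ to strings of $D$-probability zero. But $\lambda/2\ge np^r/2>n^{-r}$, a contradiction. ∎

Repetition raises the error to nearly 2, provided that partitions cut the string in a bounded number of places. In the following statement, $b=1$ covers the prefix–suffix condition of GVW. The case $b=2$ covers its two-sided analogue, which separates an infix from its context.

**Corollary 1.** *For each $k\ge2$ there are $c>0$ and, for infinitely many $L$, a distribution $D^*$ on $\{0,1\}^L$ with the following properties.*

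1. *If $\mathcal P$ has at most $k$ parts and separates at most $b$ pairs of consecutive positions, then $\operatorname{rk}_{\mathcal P}(D^*)\le L^b$. In particular, all suffix distributions lie in the convex hull of $L^2$ distributions.*
2. *$D^*$ is at distance at least $2-\exp(-L^c)$ from the distribution of every PFA, Chomsky normal form grammar or circuit with at most $\exp(L^c)$ states, rules or gates.*

*Proof.* Take $D$ from Theorem 2 with $\gamma=1/2$. Let $D^*$ be the law of $n^{2r+1}$ independent samples written consecutively, so that $L=n^{2r+2}$.

At most $b$ blocks meet more than one part of $\mathcal P$, and each contributes a factor of at most $Cn^2\le L$ to the rank. Summing over the prefix lengths gives at most $(L-1)L+2\le L^2$ generating distributions.

Choose $c$ so that $L^c=n^{1/3}$. Each model in part 2, conditioned on length $L$, is induced by a circuit of size at most $\exp(\sqrt n)$. By Lemma 3 its affinity with $D^*$ is at most $e^{-n/8}$. Mass on other lengths only lowers the affinity. Now apply (1). ∎

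### 4.2 Lower Bound under the Approximate Rank Condition

We now obtain error near 2 with no restriction on the shape of the parts. The rank condition is allowed a small error.

**Theorem 3.** *Fix $k\ge2$ and $\gamma,\varepsilon\in(0,1)$. There is a constant $C$ such that, for all large $L$, some distribution $D^*$ on $\{0,1\}^L$ has the following properties.*

1. *For every partition $\mathcal P$ into at most $k$ parts, there is a distribution $D_{\mathcal P}$ with $\operatorname{rk}_{\mathcal P}(D_{\mathcal P})\le L^C$ and $\|D^*-D_{\mathcal P}\|_1\le\varepsilon$.*
2. *Every $Q$ induced by a circuit of size at most $\exp(L^{1-\gamma})$ satisfies $\|D^*-Q\|_1\ge2-\varepsilon$.*

The idea is to make $N$ slightly less variable than it is under $\mu_p$. One large part sees enough edges to achieve this, whereas Lemma 5 prevents a small circuit from doing so.

*Proof.* Since $\gamma$ is arbitrary, it suffices to prove part 2 for size $\exp(L^{1-2\gamma})$. Put

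$$r=\lceil3/\gamma\rceil,\qquad\alpha=k^{-r}/4,\qquad\beta=1/(1-\alpha).$$

Let $\lambda$ be an integer that is large in terms of $k,\gamma,\varepsilon$. Take $H$ from Lemma 2 with $\eta=1/(r^2\lambda^3)$, and define $p$ by $mp^r=\lambda$. We let $n\to\infty$ with $\lambda$ fixed. Then $p=\Theta(n^{-1/r})$, so $n^{-\gamma/2}\le p\le1/2$ for large $n$. Define

$$B(x)\propto(N(x)-\alpha\lambda)_+\,\mu_p(x).$$

The normalizing constant is at least $(1-\alpha)\lambda$, so $B\le n^3\mu_p$.

Under $\mu_p$, the count $N$ converges to a Poisson variable of mean $\lambda$, together with all its moments. Indeed, tuples of $j$ disjoint edges contribute $\lambda^j+o(1)$ to the $j$-th factorial moment. Overlapping tuples contribute $o(1)$: there are $O(n)$ connected clusters of any bounded size, and a cluster of two or more edges is full with probability at most $p^{r+1}$. The same argument applies, uniformly, to any family of $\lceil2\alpha m\rceil$ edges, with limiting mean $2\alpha\lambda$.

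*Step 1: $B$ is close to rank $m+1$ across every partition.* A partition of $[n]$ into at most $k$ parts has a part $S$ with $|S|\ge n/k$. For large $\lambda$, Lemma 2 gives $\lceil2\alpha m\rceil$ edges inside $S$. Let $N_0$ count the full ones among them, and put

$$F'=(N-N_0)+(N_0-\alpha\lambda)_+.$$

The first summand is a sum of at most $m$ monomials, and the second depends only on $S$. So the distribution $B'\propto F'\mu_p$ has rank at most $m+1$. Moreover,

$$0\le F'-(N-\alpha\lambda)_+\le\alpha\lambda\,\mathbf 1[N_0<\alpha\lambda].$$

The Chernoff bound for the Poisson distribution now gives

$$\|B-B'\|_1\le\frac{2\alpha}{1-\alpha}\,\mu_p(N_0<\alpha\lambda)\le e^{-\alpha\lambda/4}+o(1).\tag{6}$$

*Step 2: $B$ is at distance more than $\lambda^{-3}$ from every circuit of size at most $\exp(n^{1-\gamma})$.* We use the bounded test function

$$h(x)=\min\{(N(x)-\lambda-\beta)^2,\ 16\lambda^2\}.$$

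The constants in $O(1/\lambda)$ below are absolute.

Let $Y\sim\mu_p$ and $G=N(Y)-\lambda$. Then $\mathbb EG=0$, and both $\mathbb EG^2$ and $\mathbb EG^3$ tend to $\lambda$. The density of $B$ with respect to $\mu_p$ is at most

$$1+\beta G/\lambda+\mathbf 1[N(Y)<\alpha\lambda].$$

The limiting probability of the last event is exponentially small in $\lambda$. Consequently,

$$\begin{aligned}\mathbb E_Bh&\le\mathbb E\bigl[(1+\beta G/\lambda)(G-\beta)^2\bigr]+O(1/\lambda)+o(1)\\&=\lambda-\beta(\beta-1)+O(1/\lambda)+o(1)\\&\le\lambda-\alpha+O(1/\lambda)+o(1).\end{aligned}\tag{7}$$

Suppose that a circuit of the stated size induces $Q$ with $\|Q-B\|_1\le\lambda^{-3}$. Take $X,Y,Z$ from Lemma 5, and define $G$ from this $Y$. By property 2,

$$J=N(X)-N(Y)-\beta$$

is a function of $Z$. We have $N(X)-\lambda-\beta=G+J$. Put $J'=J\,\mathbf 1[|J|\le2\lambda]$. We claim that

$$h(X)\ge G^2+2GJ'-5G^2\,\mathbf 1[|G|>\lambda].\tag{8}$$

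There are three cases.

- If $|G|>\lambda$, the right side is at most 0.
- If $|G|\le\lambda$ and $|J|\le2\lambda$, then $h(X)=(G+J)^2\ge G^2+2GJ$.
- If $|G|\le\lambda$ and $|J|>2\lambda$, then $h(X)\ge\lambda^2\ge G^2$.

Since $\mathbb EG=0$ and $N(Y)\ge N^\circ$, property 3 gives

$$\mathbb E\bigl|\mathbb E[G\mid Z]\bigr|=2\,\mathbb E\bigl(-\mathbb E[G\mid Z]\bigr)_+\le2\lambda^{-2}+o(1).$$

As $J'$ is a function of $Z$ with $|J'|\le2\lambda$, it follows that $|\mathbb E[GJ']|\le4/\lambda+o(1)$. The limiting expectation of the last term in (8) is exponentially small in $\lambda$. Thus $\mathbb Eh(X)\ge\lambda-O(1/\lambda)-o(1)$, and property 1 yields

$$\mathbb E_Qh\ge\lambda-O(1/\lambda)-o(1).$$

On the other hand, $|\mathbb E_Qh-\mathbb E_Bh|\le16/\lambda$. This contradicts (7) when $\lambda$, and then $n$, are large enough.

*Step 3: repetition.* Put $\ell=\lambda^7$ and $n=\lfloor L/\ell\rfloor$. Let $D^*$ be $B^{\otimes\ell}$, padded with zeros to length $L$.

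Given $\mathcal P$, replace each block by the distribution $B'$ belonging to the partition induced on that block. The result has rank at most $(m+1)^\ell\le L^C$. By (6), its distance from $D^*$ is at most $\lambda^7e^{-\alpha\lambda/4}+o(1)$.

For large $L$ we have $L^{1-2\gamma}\le n^{1-\gamma}$. Summing out the padding increases neither size nor distance. So Step 2, Lemma 3 and (1) show that every circuit of size at most $\exp(L^{1-2\gamma})$ is at distance at least $2-2e^{-\lambda/8}$ from $D^*$. Both assertions follow for $\lambda$ large enough. ∎

## 5 Discussion and Conclusion

The recursive information that GVW left unused can raise a lower bound from polynomial to $2^{\Omega(n)}$, even when the rank bound is optimized over all partitions into a fixed number of parts. The order of this exponent cannot be improved, and its constant must depend on $k$. Indeed, tabulating the factors in part 1 of Theorem 1, for $k$ nearly equal parts, gives a circuit of size $O(n^22^{n/k})$.

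Each additional part can also matter exponentially. Take $t=2$ in Section 3, so that $r=k+1$. A random partition into $r$ parts makes a fraction $r!/r^r$ of the edges rainbow on average. The proof of (3) needs only that a constant fraction of the edges be rainbow. Hence $D$ has rank $2^{\Omega(n)}$ across some partition into $k+1$ parts, although it has rank $O(n^2)$ across every partition into $k$ parts.

One case remains open. Theorem 2 combines exact ranks with a small approximation error, while Theorem 3 combines approximate ranks with nearly maximal error. Corollary 1 has exact ranks and nearly maximal error, but only for partitions that cut the string in boundedly many places. We do not know whether polynomial exact nonnegative rank across *all* cuts implies a subexponential circuit at constant error. Theorem 3 shows that a proof of this could not tolerate any fixed error in its hypothesis.

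## A Proof of Lemma 1

Let $f$ be computed by a circuit of size $s$ on a scope of size $j\ge2$. We first show that $f$ is a sum of at most $s$ products $gg'$ with the following property: $g$ and $g'$ have complementary scopes of size at least $j/3$, and each is computed by a circuit of size at most $s$.

Walk down from the output, choosing a child of larger scope at each product gate. The first gate $v$ whose scope has size at most $2j/3$ has scope of size more than $j/3$. Let $g$ be its function.

Scopes at a product gate are disjoint, so at most one of its children depends on $v$. The output is therefore affine in the value of $v$:

$$f=gg'+f|_{v=0}.$$

To compute $g'$, replace $v$ by the constant 1. At each sum gate that depends on $v$, delete the inputs that do not depend on $v$. The result is a circuit of size at most $s$ on the complement of the scope of $v$. The function $f|_{v=0}$ is either zero or computed by a circuit with fewer than $s$ gates. Induction on $s$ proves the claim.

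Now apply the claim repeatedly to any factor whose scope has more than $\eta n$ elements. At the end, every factor has scope of size between $\eta n/3$ and $\eta n$. Each term thus has at most $3/\eta$ factors and arises from fewer than $3/\eta$ splittings. Each splitting replaces a term by at most $s$ terms, so there are at most $s^{3/\eta}$ terms in all. ∎

## B Proof of Lemma 2

Put $\rho=\eta^2/3$ and choose an integer $A>2r/\rho^2$. Draw $An$ independent uniform tuples from $[n]^r$. For given $S_1,\dots,S_r\subseteq[n]$, Hoeffding's inequality shows that the fraction of tuples in $S_1\times\dots\times S_r$ is within $\rho/2$ of $\prod_i(|S_i|/n)$, except with probability $2e^{-A\rho^2n/2}$. A union bound over the $2^{rn}$ choices shows that this holds for all choices with probability $1-o(1)$.

Delete every tuple that has a repeated entry or shares two vertices with another tuple. The expected number of these is $O(1)$. Delete also every tuple containing a vertex that lies in more than $\Delta$ tuples. By Markov's inequality, the expected fraction of these is at most $r^2A/\Delta$.

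For $\Delta\ge8r^2A/\rho$, with probability at least $3/4-o(1)$ we delete at most a fraction $\rho/2$ of the tuples. Fix an outcome in which both events hold, and take the remaining tuples as edges. Then $m\ge n$, property 1 holds, and each of the fractions above is within $\rho$ of $\prod_i(|S_i|/n)$.

Taking all $S_i=S$ gives property 2. For property 3, fix an $\eta$-fine $\mathcal P$ and two of the $r$ coordinates. The fraction of tuples in which these two entries lie in the same part is at most

$$\sum_{P\in\mathcal P}\bigl((|P|/n)^2+\rho\bigr)\le\eta+3\rho/\eta=2\eta.$$

Summing over the $\binom r2$ pairs of coordinates gives at most $r^2\eta$. ∎
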